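# Label Costs on a Line: A Complexity Dichotomy for Scalar Labels

Claude

*Autonomous unpublished manuscript*

**Abstract** Delong, Osokin, Isack and Boykov approximately minimize energies with data, smooth and label costs. We ask when exact minimization is possible. Labels are numbers from a finite set given in the input, and data costs are convex. The smooth cost is a fixed, efficiently computable function $V\ge0$ of the distance between labels, with $V(0)=0$. If $V$ is linear (total variation), graph cuts find a global minimum on any neighbourhood graph. For *every other* $V$ the problem is NP-hard, even on a chain with plain squared error, one smoothness weight and one label cost.

For the Potts prior with squared error and real-valued labels we also determine whether an approximation scheme exists. On a chain the problem is strongly NP-hard but has a polynomial-time approximation scheme. On two-row images with some unobserved pixels it has none unless P = NP.

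**Keywords** Label costs · Total variation · Potts model · Graph cuts · NP-hardness

## 1 The Simplest Energies with Label Costs

A labeling $f$ gives each pixel $p\in\mathcal P$ a label $f_p\in\mathcal L$. Delong *et al.* [9] score a labeling by its fit to the data, its smoothness, and the labels it uses. When labels are numbers, such as grey levels or disparities, a natural form of their energy is

$$E(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{pq\in\mathcal N}w_{pq}V(|f_p-f_q|)+\sum_{l\in\mathcal L}h_l\,\delta_l(f).\tag{$\star$}$$

Here $w_{pq},h_l\ge0$, and $\delta_l(f)$ indicates whether $f$ uses $l$. By a *prior* we mean any polynomial-time computable $V:\mathbb Q_{\ge0}\to\mathbb Q_{\ge0}$ with $V(0)=0$. We assume no continuity, monotonicity or triangle inequality.

**Known limits.** For metric smooth costs and $D_p\ge0$, a local minimum $\hat f$ of the extended α-expansion in [9] satisfies $E(\hat f)\le 2cE(f^*)+\sum_lh_l$. Here $f^*$ is optimal and $c$ is the ratio of the largest to the smallest cost between distinct labels. Two obstacles to exact minimization are well known. Label costs can encode set cover [9,10], but this uses unstructured data costs. Potts smoothness can encode multiterminal cuts [5], but this uses graphs with many cycles.

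**The chain energy.** Neither obstacle applies to denoising a scalar signal $I_1,\dots,I_n$:

$$E(f)=\sum_{p=1}^n(f_p-I_p)^2+\lambda\sum_{p=1}^{n-1}V(|f_p-f_{p+1}|)+h\,K(f),\tag{1}$$

where $K(f)$ counts distinct labels. If $h=0$, dynamic programming along the chain is exact. If $\lambda=0$, dynamic programming along the label axis is exact [13]. We show that, for finite label sets given in the input, the combination is NP-hard for every prior except total variation.

**Related work.** The closest work is that of Gionis and Mannila [12]. Their *$(k,h)$-segmentation* problem bounds both the number of segments and the number of levels, so it is the constrained form of (1) with the Potts prior. They prove NP-hardness for vector-valued sequences, where clustering alone is hard, and give constant-factor approximations for scalar sequences. We know of no earlier hardness proof for the scalar case.

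Without label costs, Ishikawa [15] minimizes $(\star)$ exactly for every convex prior. With label costs and arbitrary data costs, Chekuri and Ene [7] obtain a logarithmic approximation for Potts smoothness. Li *et al.* [17] survey the complexity of pairwise energies. The dichotomy of Thapper and Živný [19] concerns a fixed label set, where label costs can be handled by enumerating subsets.

Our tractable case is a short step from the level-set decomposition of total variation, due to Hochbaum [14], Chambolle [6], and Darbon and Sigelle [8]. The main content of the dichotomy is that there is no other such case.

Section 2 presents the dichotomy. Section 3 treats the Potts prior with a continuum of labels, and Section 4 discusses open questions. The longer proofs are in the appendices.

## 2 When Can $(\star)$ Be Minimized Exactly?

A data cost is *convex* if its slopes between consecutive labels are nondecreasing.

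**Theorem 1** *Fix a prior $V$, and let the finite label set $\mathcal L\subset\mathbb Q$ be part of the input.*

*(a) If $V(d)=\mu d$ for a constant $\mu$, then $(\star)$ with convex data costs can be minimized in polynomial time on any neighbourhood graph.*

*(b) For every other prior, minimizing even the chain energy (1) is NP-hard.*

The hard side includes

- the Potts and truncated linear priors, for which α-expansion was designed,
- the quadratic and Huber priors, which are tractable on all graphs without label costs, and
- any prior that differs from total variation at just one distance.

### 2.1 An Exact Algorithm for Total Variation

For labels $a<b$ and $X\subseteq\mathcal P$, define

$$F_{ab}(X)=\sum_{p\in X}\frac{D_p(b)-D_p(a)}{b-a}+\mu\,\mathrm{cut}(X),$$

where $\mathrm{cut}(X)$ is the total weight of the edges with exactly one end in $X$.

TVLABELCOSTS

```
1 for each pair a < b:  c(a,b) := (b−a) · min_X F_ab(X)     (graph cut)
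2 find l_1 < … < l_m minimizing
     Σ_p D_p(l_1) + Σ_i c(l_i, l_{i+1}) + Σ_i h_{l_i}       (shortest path)
3 take nested minimizers X_1 ⊇ … ⊇ X_{m−1} of these cuts
4 give label l_{j+1} to each pixel lying in exactly j of them
```

*Proof of Theorem 1(a).* Suppose $f$ takes values among $l_1<\dots<l_m$, and let $X_i=\{p:f_p>l_i\}$. Its data and smooth costs total

$$\sum_pD_p(l_1)+\sum_{i<m}(l_{i+1}-l_i)\,F_{l_il_{i+1}}(X_i).$$

Thus the value in step 2 is a lower bound on $\min E$. It is attained if step 3 is possible.

Let $F,F'$ be consecutive functions in the sum, with minimizers $X,Y$. By convexity, $F'-F$ is a sum of nonnegative unary terms. Submodularity then gives $F(X\cup Y)+F'(X\cap Y)\le F(X)+F'(Y)$. So $X\cap Y$ also minimizes $F'$, and nested minimizers are obtained by induction. ■

### 2.2 Why Every Other Prior Is Hard

Step 2 works because each used label interacts only with the next used label. Any nonlinearity of $V$ lets us couple labels at some larger distance $R$ as well. If we fold the label axis into rows of length $R$, the two kinds of interaction become the horizontal and vertical edges of a planar graph. The pixels form a chain, but the *labels* can now carry an instance of planar vertex cover. Appendix A gives the proof.

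## 3 The Potts Prior with a Continuum of Labels

In the model-fitting applications of [9], labels range over a continuum. For the Potts prior, (1) then becomes

$$E(f)=\|f-I\|^2+\lambda J(f)+hK(f),\qquad f\in\mathbb R^n,\tag{2}$$

where $J(f)$ counts the *jumps*, that is, neighbouring pairs with different labels.

### 3.1 Hardness on a Chain

**Theorem 2** *Minimizing (2) on a chain is NP-hard, even if $I_p,\lambda,h$ are polynomially bounded integers. It is also NP-hard to minimize $\|f-I\|^2$ subject to given bounds on $J(f)$ and $K(f)$, which is scalar $(k,h)$-segmentation.*

See Appendix B for the proof.

### 3.2 Optimality Guarantees on a Chain

Unless P = NP, the hardness of (2) cannot be strengthened to a constant gap.

**Theorem 3** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a labeling within a factor $1+\varepsilon$ of the minimum of (2) on a chain, for arbitrary rational $I$ and $\lambda,h\ge0$.*

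The proof, in Appendix C, cuts the chain into pieces that interact only through the set of labels. Each piece needs to know that set accurately near one value and only coarsely elsewhere. Cutting at random positions follows the spirit of Baker [3], and the coarse description is related to the dissections of Arora *et al.* [2]. The new difficulty is that there may be as many cuts as jumps, so we cannot afford an extra jump at each cut.

### 3.3 Beyond One Row

Call a pixel *unobserved* if it has no data term. On a chain such pixels can be deleted, so Theorem 3 still applies. A second row changes the answer.

**Theorem 4** *On 4-connected images with two rows and some unobserved pixels, minimizing (2) with $\lambda=1$ and $h=2$ has no polynomial-time approximation scheme unless P = NP. This holds for real labels and for a finite range of integer labels.*

*Proof.* Vertex cover in cubic graphs is APX-hard [1]. Take a cubic graph on vertices $1,\dots,N$, with minimum cover size $\mathrm{vc}\ge N/2\ge2$.

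A *$v$-column* has values $10v-1$ and $10v+1$. A *ground column* has two zeros, and a *blank column* is unobserved. Start the image with a ground column. For each edge $uv$, append a $u$-column, a blank column, a $v$-column and a ground column.

Given a cover, use the single label $10v$ for the three columns of each cover vertex $v$. This costs $2+6=8$. For every other vertex use $10v\pm1$, at cost $4+3=7$. Each blank column copies an adjacent constant column and causes two jumps. The ground costs $2$, plus four jumps per edge. The total is $16N+2$ plus the size of the cover.

Conversely, take any labeling. An observed pixel of a $v$-column labeled outside $[10v-5,10v+5)$ pays at least $16$. Giving it its own value costs at most $5$. We make all such improvements, treating the ground as $v=0$.

Let $C$ consist of the vertices whose six pixels now share a label. Each costs at least $8$. Every other vertex costs at least $7$ plus its number of constant columns. Of the five grid edges touching a blank column, at least two are jumps. If exactly two are, then one of the adjacent columns is constant.

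Hence the energy is at least $16N+2+|C|$ plus the number of edges not covered by $C$. We can therefore extract a cover of size at most $E(f)-16N-2$. Since $\min E=16N+2+\mathrm{vc}\le34\,\mathrm{vc}$, a $(1+\varepsilon)$-approximation gives a cover of size at most $(1+34\varepsilon)\mathrm{vc}$. ■

A constant factor remains achievable on every graph. The method below refines the segment-then-cluster approach of [12].

**Proposition 5** *For the Potts prior, finite $\mathcal L$ and nonnegative convex data costs, $(\star)$ has a polynomial-time 3-approximation.*

*Proof.* Let $g$ be a 2-approximation for the energy without label costs [16]. Take $a<b$ in $\mathcal L\cup\{\pm\infty\}$, not both infinite. Let $c(a,b)$ be the least cost of labeling $\{p:a\le g_p<b\}$ with the finite members of $\{a,b\}$, counting data costs and only those edges with $g_p=g_q$. One graph cut computes it. Output the labeling given by a shortest path from $-\infty$ to $+\infty$, with arc costs $c$ and node costs $h_l$. The uncounted edges cost at most the smooth cost of $g$.

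Consider the path through the labels of $f^*$. Give $p$ the label $a$ if $f^*_p\le a$, and $b$ otherwise. This label lies between $g_p$ and $f^*_p$, so it costs at most $D_p(g_p)+D_p(f^*_p)$. A counted edge is cut only if $f^*$ cuts it. The output therefore has energy at most $2E(f^*)+E(f^*)$. ■

## 4 Discussion

**Choosing a prior.** For scalar labels and convex data costs, the guarantee of [9] improves to global optimality under total variation. Unless P = NP, no polynomial-time method achieves this for any other prior, even on a single scanline. In particular, Ishikawa's construction cannot be extended to label costs for any nonlinear convex prior.

**Open questions.** Theorem 1 concerns exact minimization over a given finite label set. We have not classified all priors for a continuum of labels, nor their approximability. Theorem 4 uses unobserved pixels, and we do not know whether (2) has an approximation scheme on fully observed grids. Finally, the running time in Theorem 3 contains a factor $n^{\exp(O(\varepsilon^{-4}))}$, so the algorithm is not practical.

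## A - Hardness for Nonlinear Priors

**Proof of Theorem 1(b).** Vertex cover is NP-hard for planar graphs of maximum degree three [11]. Such a graph $G_0$ can be drawn in polynomial time on an $N\times N$ grid, with $N$ polynomial, vertices at grid points, and edges as internally disjoint grid paths [20]. Refine the grid threefold and add a detour to each purely vertical path. Every path then has a horizontal step. We write $\mathrm{vc}$ for the minimum cover size.

We first allow weighted squared errors and ignore additive constants. The weights are removed at the end.

**Bridges.** We choose a rational $\delta>0$ and a multiple $R\ge10N\delta$ of $\delta$. For labels $x$ and $y=x+R$ we also choose $x'=x\pm\delta$ and $y'=y\pm\delta$. A *bridge* will join a pixel labeled in $\{x,x'\}$ to one labeled in $\{y,y'\}$ at cost $\lambda B(\cdot,\cdot)$, where

$$\beta=B(x,y)+B(x',y')-B(x,y')-B(x',y)>0\tag{3}$$

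is independent of $x$. We then set $\lambda=2/\beta$.

*Case 1: $V$ is not affine on the positive rationals.* Fix $0<d_1<d_2<d_3$ at which the graph of $V$ is not collinear. Fix a rational $\delta_0>0$ of which all three are integer multiples, and let $\delta=\delta_0/(10N)$. Some multiple $T$ of $\delta$ in $(d_1,d_3)$ has

$$\sigma=V(T+\delta)-2V(T)+V(T-\delta)\ne0,$$

and $O(N)$ evaluations find it. The bridge is a single chain edge.

- If $\sigma<0$, take $R=T$, $x'=x+\delta$ and $y'=y+\delta$.
- If $\sigma>0$, take $R=T+\delta$, $x'=x+\delta$ and $y'=y-\delta$.

Either way $\beta=|\sigma|$.

*Case 2: $V(d)=\kappa+\mu d$ for $d>0$.* Since $V$ is nonnegative and nonlinear, $\kappa>0$ and $\mu\ge0$. Take $\delta=1$, $R=10N$, $x'=x-1$ and $y'=y+1$. The bridge has one middle pixel with data cost $\lambda a(l-z)^2$, where $z=(x+y)/2$ and $a=\kappa/(800N^4)$.

All labels will lie in $[0,20N^2]$, so this cost is below $\lambda\kappa$. The middle pixel therefore does best by copying a neighbour, which also needs no new label. Thus

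$$B(s,t)=\kappa+\mu(t-s)+a\min\{(s-z)^2,(t-z)^2\},$$

and $\beta=a(R+1)$.

**A graph on the labels.** For each grid point $(i,j)$ used by the drawing, let $X=iR+7j\delta$. Create the five labels $X-2\delta,\dots,X+2\delta$ and join them in a path.

- For each horizontal step from $X$ to $X+7\delta$, join $X+2\delta$ to $X+5\delta$, either directly or through a new label $X+3\delta$.
- For each vertical step, add a *long* edge from $X$ to $X+R$.

Use the optional labels to give each path that represents an edge of $G_0$ an even number of interior vertices. The resulting graph $G$ arises from $G_0$ by subdividing edges twice and attaching pendant paths of two edges. Each such operation raises $\mathrm{vc}$ by exactly one (for subdivision, see [18]). So $\mathrm{vc}(G)$ determines $\mathrm{vc}(G_0)$.

Let $\mathcal L$ consist of $0$ and the vertices of $G$. Call the edges that are not long *short*. Since $R\ge10N\delta$, the rows do not interleave, and every short edge joins consecutive labels.

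**The chain.** For an ordered short edge $(x,x')$, a *reader of $x$* with price $r>0$ is a pixel with data cost

$$\Omega\,(l-x)(l-x')+r\,\frac{l-x}{x'-x}.$$

Up to a constant this is $\Omega(l-I)^2$ for a rational $I$. It equals $0$ at $x$ and $r$ at $x'$. At all other labels it is at least $\Omega\delta^2-r\max\mathcal L/\delta$.

Create a gadget with one reader for each ordered short edge. For each long edge $xy$, create a gadget in which readers for $(x,x')$ and $(y,y')$ are joined by a bridge. Concatenate the gadgets, separating them by *ground* pixels with data cost $\Omega l^2$.

Let $U$ bound the total smooth cost plus the data costs of middle pixels, over all labelings. It does not depend on the prices, $h$ or $\Omega$. All prices will exceed $U$. Once they and $h$ are fixed, choose $\Omega$ so that

$$\Omega\delta^2-r_{\max}\max\mathcal L/\delta>U+h|\mathcal L|.$$

**Optimal labelings.** By the choice of $\Omega$, an optimal labeling gives ground pixels the label $0$ and each reader one of its two labels. Middle pixels copy a neighbour. Let $S$ be the set of nonzero labels used. Then $S$ covers all short edges. If $x\in S$, every reader of $x$ takes $x$, because switching to it saves more than $U$ and adds no label.

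Conversely, let $S$ be any cover of the short edges. Give each reader of $x$ the label $x$ if $x\in S$, and $x'$ otherwise. This uses exactly the labels $S\cup\{0\}$, since every vertex has a reader.

Write $c_x=1$ if $x\notin S$, and $c_x=0$ otherwise. By (3), the energy is

$$\text{const}+\sum_x(r_x+b_x-h)\,c_x+2\sum_{xy\text{ long}}c_xc_y.$$

Here $r_x$ is the total price of the readers of $x$. The coefficient $b_x$ comes from the bridges and the edges to ground, and is independent of the prices and $h$.

For large enough $h$, we can choose prices above $U$ with $r_x+b_x-h=-1$ for all $x$. The energy is then a known constant, plus $|S|$, plus twice the number of uncovered long edges. Its minimum is that constant plus $\mathrm{vc}(G)$. All numbers can be computed in polynomial time.

**Removing the weights.** In Case 1 every pixel has weight $\Omega$, and dividing by $\Omega$ gives (1).

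In Case 2, middle pixels have weight $\lambda a=2/(R+1)$, and all parameters can be bounded by a polynomial in $N$. Take $\Omega$ to be a multiple of $\lambda a$ and divide by $\lambda a$. Replace each pixel of integer weight $w$ by $w$ consecutive copies of weight one.

This preserves the minimum. Among the labels on a run of copies, give the one with least data cost to the whole run. That adds no label, and it adds no smooth cost because $V$ satisfies the triangle inequality in Case 2. ■

## B - Hardness with Real Labels

**Proof of Theorem 2.** Take a graph on vertices $1,\dots,N$. A *run* consists of $W$ equal values. For each edge $e=uv$ with $u<v$, form the gadget

$$\text{run of }10u+1,\qquad\text{one middle pixel }5(u+v),\qquad\text{run of }10v-1.$$

Add single-run gadgets until each value $10v\pm1$ occurs in exactly $N$ runs. Concatenate all gadgets, with a run of zeros before each. Let $\rho$ be the number of runs, put $\Delta_e=5(v-u)$, and set

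$$B=\sum_e(\Delta_e-1)^2,\quad\lambda=B+2N+1,\quad W=100N^6\lambda\rho,\quad h=2NW+2,$$

$$\Phi=h(N+1)+2N^2W,\qquad E_0=\Phi+\lambda(\rho-1)+B.$$

We prove that

$$E_0+2\,\mathrm{vc}-1\le\min E\le E_0+2\,\mathrm{vc}.\tag{4}$$

**Upper bound.** Given a cover $C$, use the label $0$, the labels $10v\pm1$ for $v\in C$, and the label $10v$ for $v\notin C$. Attach each middle pixel to an adjacent run of a cover vertex. This labeling has

$$J=\rho-1,\qquad K=N+1+|C|,\qquad\|f-I\|^2=2NW(N-|C|)+B.\tag{5}$$

Its energy is $E_0+2|C|$.

**Lower bound.** Let $f$ be optimal, with label set $S$. By the upper bound, $E(f)<\Phi+\lambda\rho$. The label costs and the data costs on runs total at least

$$\Psi=h|S|+\sum_{p\text{ in runs}}\mathrm{dist}(I_p,S)^2.$$

Split $\Psi$ among the cells $[10v-5,10v+5)$, for $0\le v\le N$. Subtract $h$ from the share of cell $0$ and $h+2NW$ from every other share. The amounts subtracted sum to $\Phi$. For $v\ge1$, the remaining *excess* is as follows.

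- With no label in the cell, or at least three, it is at least $W$.
- With one label $s$, it is $2NW(s-10v)^2$ if $s$ is nearest to both values. Otherwise it is at least $14NW$.
- With two labels, it is $2+NW\sum_\pm\mathrm{dist}(10v\pm1,S)^2$.

Cell $0$ contains at least $N$ runs. Its excess is at least $W$ unless it has exactly one label, and is then at least $NW\,\mathrm{dist}(0,S)^2$. A label outside all cells adds $h$.

The total excess is below $\lambda\rho=\theta^2W$, where $\theta=1/(10N^3)$. So cell $0$ has one label, within $\theta$ of $0$. Every other cell has either one label within $\theta$ of $10v$, or two within $\theta$ of $10v\pm1$. Let $C$ be the set of vertices with two. Then $\Psi\ge\Phi+2|C|$.

Every run has a pixel labeled in its own cell, since otherwise the run would cost at least $W$ more than its share of $\Psi$. Mark one such pixel per run. Consecutive marked pixels have different labels, so $J(f)\ge\rho-1$. Equality holds because $E(f)<\Phi+\lambda\rho$.

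The middle pixel of $e=uv$ therefore has a label in cell $u$ or cell $v$. It pays at least $(\Delta_e-1-\theta)^2$, and at least $(\Delta_e-\theta)^2$ if $u,v\notin C$. Since $5\le\Delta_e\le5N$,

$$E(f)\ge E_0+2|C|+9\cdot\#\{\text{edges not covered by }C\}-10N^3\theta\ge E_0+2\,\mathrm{vc}-1.$$

This proves (4).

For the constrained problem, use the three quantities in (5) as upper bounds, with $|C|$ replaced by a given $k\le N$. They can be met if $\mathrm{vc}\le k$. Any labeling that meets them has energy at most $E_0+2k$, so $\mathrm{vc}\le k$ by (4). ■

## C - The Approximation Scheme

**Proof of Theorem 3.** Let $1/\varepsilon\ge2$ be an integer. We obtain the ratio $1+O(\varepsilon)$, with an absolute constant.

If $\lambda=0$, dynamic programming on the sorted data is exact. Otherwise rescale so that $\lambda=1$. This is only a change of units, and the algorithm can use rational arithmetic in the original ones. The algorithm also tries the best constant labeling, so we may assume $\min E\ge1$.

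By trying powers of two, we obtain $U$ with $\min E\le U\le2\min E$. Choose $\delta$ between $\frac\varepsilon2\sqrt{U/n}$ and $\varepsilon\sqrt{U/n}$. In this proof, $f^*$ is an optimal labeling rounded to the grid $\delta\mathbb Z$, and $E^*=E(f^*)$. Rounding adds no jumps or labels, so $E^*\le(1+O(\varepsilon))\min E$ and $E^*\le2U$. Set

$$M=3^{1/\varepsilon^3},\qquad\Gamma=4M/\varepsilon.$$

**Step 1: a reference signal.** Compute $u$ minimizing $\|u-I\|^2+J(u)$ by dynamic programming [4]. Let $n_0=J(u)\le E^*$ and $R=1$. We maintain the invariant

$$\|u-I\|^2\le RE^*.\tag{6}$$

Consider a jump of $u$ of height $\Delta$ between constant segments of lengths $\ell,\ell'$. Call it *weak* if $\min(\ell,\ell')\Delta^2<\Gamma R$.

While more than $\varepsilon n_0$ jumps are weak, select the first, third, fifth and subsequent alternate weak jumps. At each, give the shorter segment the value of the longer. Then replace $R$ by $4\Gamma R$.

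The selected jumps involve disjoint pairs of segments. A round therefore changes $u$ by squared norm at most $\Gamma Rn_0$, which preserves (6). It removes more than $\varepsilon n_0/2$ jumps and creates none. So the loop ends with $R\le(4\Gamma)^{2/\varepsilon}$.

**Step 2: cutting the chain.** For each jump of $u$, say between $j$ and $j+1$, we cut the chain after some pixel $x$ and give the cut a *reach* $t$. Let $s=\lceil R/(\varepsilon\Delta^2)\rceil$.

If the jump is weak or $s=1$, take $x=j$ and $t=0$. Otherwise

$$Ms\le\frac{\Gamma R}{2\Delta^2}\le\frac{\min(\ell,\ell')}2.\tag{7}$$

In this case draw $\tau\in\{s,\dots,Ms-1\}$ with probability proportional to $1/\tau$. Take $x=j-\tau$ and $t=2\tau$.

The normalizing sum is at least $\ln M\ge\varepsilon^{-3}$, and the pixels $x$ lie in different segments of $u$. Hence $\mathbb E\sum_{\rm cuts}tz_x^2\le2\varepsilon^3\|z\|^2$ for every vector $z$. Apply this with $z_p^2=(f^*_p-I_p)^2+(u_p-I_p)^2/R$. Some outcome satisfies

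$$\sum_{\rm cuts}t(f^*_x-I_x)^2\le4\varepsilon^3E^*,\qquad\sum_{\rm cuts}t(u_x-I_x)^2\le4\varepsilon^3RE^*.\tag{8}$$

Independence was not used, so all the $\tau$ can be generated as quantiles of one uniform number. There are then at most $n+1$ outcomes. We try them all and analyse one satisfying (8).

The *window* of a non-weak jump is $(j-s,j+s]$. Call the jump *missed* if $f^*$ is constant there. Such a window contributes at least $s\Delta^2/2\ge R/(2\varepsilon)$ to $\|f^*-u\|^2$, which is at most $4RE^*$. Each pixel lies in at most two windows, so at most $16\varepsilon E^*$ jumps are missed.

The cuts divide the chain into *pieces*. By (7), when $t>0$ the window lies inside the piece that follows the cut. The *anchor* of a piece is the value of $u$ at its last pixel. Let $A_p$ be the anchor of the piece containing $p$.

**Step 3: decoupling the pieces.** A *plan* divides each piece into consecutive blocks and gives each block a value. This defines a signal $g$. The plan also declares each end of a piece at a cut *open* or *closed*. The end just after a cut may be open only if the first block has at most $t$ pixels and is not the whole piece.

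The cost of a plan is the number of block boundaries inside pieces, plus the number of closed ends, plus

$$Q=\|g-I\|^2+\varepsilon^{-2}\sum_{\text{open ends}}t\,(g_{\rm end}-I_x)^2.$$

Here $g_{\rm end}$ is $g_x$ before the cut and $g_{x+1}$ after it. The cost is a sum of independent terms, one per piece. It has three properties.

*(i) A plan of cost $P$ yields a labeling $f$, using only the plan's values, with $\|f-I\|^2+J(f)\le(1+4\varepsilon)P$.*

At each cut with both ends open, overwrite the following block by $g_x$. The last block of a piece is never overwritten, so no jump remains at such a cut. All remaining jumps are paid for by block boundaries or closed ends. Moreover,

$$\|f-g\|^2\le\sum t(g_{x+1}-g_x)^2\le2\varepsilon^2Q,$$

where the sum is over cuts with both ends open. So $\|f-I\|^2\le(1+\sqrt2\varepsilon)^2Q\le(1+4\varepsilon)Q$.

*(ii) Some plan with $g=f^*$ costs at most $\|f^*-I\|^2+J(f^*)+25\varepsilon E^*$.*

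Use the segments of $f^*$, restricted to the pieces, as blocks. Leave every end before a cut open. Close the end after a cut if $f^*$ jumps at the cut, or if the corresponding jump of $u$ is weak or missed.

In all other cases $t>0$ and $f^*$ jumps inside the window. The first block then has fewer than $\tau+s\le t$ pixels and is not the whole piece, so the end may be open. Weak jumps add at most $\varepsilon E^*$, and missed jumps at most $16\varepsilon E^*$. Open ends add at most $8\varepsilon E^*$ by (8).

*(iii) Let $C=3\Gamma R/\varepsilon^2$ and $\eta=\varepsilon/C$. Moving each block value by at most $\eta$ times its distance from its anchor increases $Q$ by $O(\varepsilon)(Q+E^*)$.*

By (7), each cut has $t\Delta^2\le\Gamma R$, and $\|u-A\|^2\le\Gamma RE^*/2$. Evaluate $Q$ at $g=A$, counting all ends as open. By (6) and (8), the result is at most

$$\big(2R+\Gamma R+12\varepsilon R+2\Gamma R/\varepsilon^2\big)E^*\le CE^*.$$

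Since $\sqrt Q$ is a weighted Euclidean distance, the move changes it by at most $\eta(\sqrt Q+\sqrt{CE^*})\le\varepsilon(\sqrt Q+\sqrt{E^*})$. This proves (iii).

The same estimate gives $|f^*_p-A_p|\le4\sqrt{CU}\le L\delta$, where $L=\lceil8Cn/\varepsilon\rceil$.

**Step 4: choosing the labels.** A *cell of order $r$* is a set $\delta\{i2^r,\dots,(i+1)2^r-1\}$ with $i\in\mathbb Z$. Call a cell $Z$ *small* for an anchor $A$ if $\mathrm{diam}\,Z\le\eta\,\mathrm{dist}(A,Z)$. A piece *sees* those maximal small cells that lie within distance $L\delta$ of its anchor.

Single grid points are small, so the seen cells cover all values of $f^*$ on the piece. A seen cell has order $r=O(\log L)$. Its parent is not small, which gives

$$\mathrm{dist}(A,Z)\le3\cdot2^r\delta/\eta.\tag{9}$$

Let $S$ be a set of grid points. Define $P_i(S)$ as the least cost of a plan for piece $i$ whose values are left endpoints of cells that it sees and that meet $S$. The cost is $\infty$ if there are no such cells. Dynamic programming computes it after trying each first block and each choice of open ends. Put

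$$H(S)=\sum_iP_i(S)+h|S|.$$

Property (iii) permits any move within a seen cell. By (ii) and (iii), the label set of $f^*$ has $H\le(1+O(\varepsilon))E^*$. Conversely, given $S$, move each plan value to a point of $S$ in its cell and apply (i). This gives a labeling of energy at most $(1+O(\varepsilon))H(S)+O(\varepsilon)E^*$. It remains to minimize $H$ exactly.

Introduce a bit $y_Z$, meaning that $Z$ meets $S$, for every cell contained in a seen cell. There are polynomially many. Each cell of order zero costs $hy_Z$. Every other bit is constrained to be the OR of the bits of its two children.

Call a cell of order $r$ *active* at $z\in\mathbb R$ if $\mathrm{dist}(z,Z)\le3\cdot2^r\delta/\eta$. Then:

- each cell is active on an interval;
- at any point, only $O(\eta^{-1}\log L)$ cells are active;
- by (9), $P_i$ depends only on cells active at its anchor;
- the three cells of an OR constraint are active at a common point.

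Sweep $z$ from left to right, storing the least cost for each assignment to the active bits. This minimizes $H$ with $2^{O(\eta^{-1}\log L)}$ states per step. Since $\eta^{-1}=\exp(O(\varepsilon^{-4}))$, the total time is $n^{\exp(O(\varepsilon^{-4}))}$ times a polynomial in the input length. ■
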